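# Database-friendly Projections without Randomness in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

Achlioptas showed that a random matrix with entries in $\{-1,+1\}$, or in $\{-1,0,+1\}$, embeds any $n$ points of $\mathbb{R}^d$ into $\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\log n$ dimensions with distortion $1\pm\epsilon$, except with probability $n^{-\beta}$. The known deterministic constructions of such embeddings keep track of every pair of points and run in time about $dn^2$. We remove both the randomness and the possibility of failure in time about $dn^{2-\sigma}$, with the same entries and the same number of dimensions. Here $\sigma>0$ depends only on $\epsilon$ and $\beta$. To our knowledge, this is the first deterministic Johnson–Lindenstrauss construction whose running time is truly subquadratic in the number of points.

## 1. INTRODUCTION

A table with a million rows has half a trillion pairs of rows. A random projection takes care of all of these pairs without looking at any of them.

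To make this precise, let $P$ be a set of $n\ge 2$ points in $\mathbb{R}^d$, given as the rows of an $n\times d$ matrix $A$. Call a $d\times k$ matrix $R$ *good* if the map $f(u)=uR/\sqrt k$ satisfies

$$(1-\epsilon)\|u-v\|^2\le\|f(u)-f(v)\|^2\le(1+\epsilon)\|u-v\|^2\qquad\text{for all }u,v\in P .$$

Johnson and Lindenstrauss [15] proved that good matrices exist with $k=O(\epsilon^{-2}\log n)$. Achlioptas proved that, apart from a final scaling, the map can be computed with additions and subtractions alone.

THEOREM 1.1 ([1]). *Let $0<\epsilon<1$, $\beta>0$ and*

$$k\ \ge\ k_0=\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\,\log n .$$

*Draw the entries of $R$ independently, either uniformly from $\{-1,+1\}$, or from $\{-\sqrt3,0,+\sqrt3\}$ with probabilities $1/6,\,2/3,\,1/6$. Then $R$ is good with probability at least $1-n^{-\beta}$.*

One of the directions raised in [1] is to reduce the randomness in this construction. The randomness can be removed altogether by the method of conditional expectations [11, 7, 10]. However, that method maintains a quantity for each of the $\binom n2$ pairs.

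This cost matters. Dimension reduction is often the first step of an algorithm for closest pairs, spanning trees or clustering, and such an algorithm is trying to avoid examining all pairs. If the embedding takes quadratic time to find, there is little left to gain. We therefore ask whether a deterministic algorithm can guarantee all the distances while examining only a polynomially small fraction of them.

### 1.1. Our contribution

We show that it can. We assume that the entries of $A$ are integers, that $\epsilon$ and $\beta$ are rational, and that all of these numbers have at most $L$ bits. We count bit operations on a random access machine. The notation $O^*(\cdot)$ hides a fixed polynomial in $k$, $L$ and $\log d$. Logarithms are natural, and $\log n\le k$.

THEOREM 1.2. *There are an absolute constant $c>0$ and a deterministic algorithm with the following property. Let $0<\epsilon<1$, $\beta>0$ and $k\ge k_0$, and put*

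$$\kappa=\frac{k}{\log n},\qquad \sigma=c\,\log(\epsilon^2\kappa)\,\min\left\{\beta^2,\ \frac1{\log\kappa}\right\}.$$

*For every $P$, the algorithm returns a good matrix $R\in\{-1,+1\}^{d\times k}$ in time*

$$O^*\!\left(d\,n^{2-\sigma}\right).$$

*In the same time it can instead return a good matrix with entries in $\{-\sqrt3,0,+\sqrt3\}$, at most a fraction $1/3+1/\sqrt d$ of which are nonzero.*

**The exponent.** We always have $\kappa\ge24$ and $\epsilon^2\kappa\ge8$. For $k=\lceil k_0\rceil$ and $\beta\le1$, the theorem gives

$$\sigma=\Omega\left(\min\left\{\beta^2,\ \frac1{\log(2/\epsilon)}\right\}\right).$$

Thus $\beta$, which buys confidence in Theorem 1.1, buys speed in Theorem 1.2. For fixed $\epsilon,\beta$ and $d,L=n^{o(1)}$, the entire running time is $n^{2-\Omega(1)}$. If we allow $k=\lceil36\epsilon^{-3}\log n\rceil$ and take $\beta=1$, then $\sigma\ge c/3$ regardless of $\epsilon$.

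**Database-friendliness.** The output has the same form as in Theorem 1.1, so it is applied to the table by the same aggregate queries. The auxiliary matrices in our algorithm serve only to find $R$.

**Limitations.** Our matrix depends on $P$, as any deterministically chosen matrix with $k<d$ must. The constant $c$ given by our proof is very small, so the result is of asymptotic interest. We do not reach the nearly linear time of the randomized construction.

## 2. PREVIOUS WORK

Theorem 1.1 has been sharpened in several respects. The optimal order of the dimension is now known [19, 14], and so is the optimal leading constant in the distributional form of the lemma [8]. Much sparser matrices achieve the same order of dimension [17]. Here we discuss the work on derandomization and the algorithmic ideas that we borrow.

[21, 16]: One can shrink the sample space and then search it. Sivakumar obtained a polynomial-time construction from generators for small space. Kane, Meka and Nelson gave explicit families of nearly optimal size. Exhaustive search cannot be subquadratic, though. When $k<d$ every matrix annihilates some vector, so a family that serves all $n$-point sets has at least $n$ members, and each must be tried on $n$ points.

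[11, 7, 10]: Engebretsen, Indyk and O'Donnell used conditional expectations to obtain time $O(dn^2(\log n+1/\epsilon)^{O(1)})$; see also Bhargava and Kosaraju. Dadush, Guzmán and Olver derandomized the sparse construction of [17]. Up to factors polynomial in $k$, their algorithm is linear in the size of the list of vectors whose *lengths* are to be preserved. For *distances* that list has $\binom n2$ members. So $O^*(dn^2)$ is the best published bound that we know of.

[23, 18, 4, 3]: Valiant showed how to find a few strongly correlated pairs among many weakly correlated ones in subquadratic time. He raises inner products to a power, adds them up in groups, and uses fast matrix multiplication. Deterministic versions were given by Karppa, Kaski, Kohonen and Ó Catháin and by Alman; see also Alman, Chan and Williams. Lemma 5.2 adapts this technique to relative errors.

[5, 12]: An average over all pairs of Euclidean points can often be estimated from the edges of an expander. Barhum, Goldreich and Shraibman did this for distances, and Fox, Lovász and Zhao did it for squared inner products. Lemma 5.1 applies the idea to a kernel that measures distortion.

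We also use Raghavan's pessimistic estimators [20]. Attending to a constraint only when it becomes dangerous is an idea familiar from Beck's work on the local lemma [6].

## 3. SOME INTUITION

Suppose we fill in $R$ one entry at a time. Each pair accumulates error gradually, and most pairs never use more than a small part of their allowance. We can ignore a pair until its error crosses a low threshold. At that moment its conditional failure probability is still below $n^{-2}$, thanks to the slack provided by $\beta$. So it is not too late to put the pair on a *watch list* and protect it from then on.

The first difficulty is to keep the list short. Our choices are not random, and they might push many unwatched pairs over the threshold. To prevent this, we keep the errors small on the edges of a fixed expander on $P$. A high power of the error can be imitated by a combination of Gaussian kernels, and an expander averages every such kernel correctly. This holds even though $R$ is chosen with knowledge of the expander.

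The second difficulty is to notice when a pair crosses the threshold. Its error compares the projected distance with the original one, and we cannot afford to compute the original distances. Fast methods for finding outlying pairs apply to our problem in about $k$ dimensions, but not in $d$.

We resolve this with an exact identity. If we change the signs of the rows of a sign matrix according to each row of a Hadamard matrix in turn, the resulting estimates of $\|x\|^2$ average to exactly $\|x\|^2$. Hence a projection that is wrong about a pair must *disagree with one of these estimates*. That disagreement is a low-dimensional event, which we can detect quickly.

This plan costs a factor polynomial in $d$, so it handles $d$ up to a small power of $n$. For larger $d$ we can afford to visit all pairs occasionally, and a simpler batching argument suffices.

## 4. PRELIMINARIES AND THE CASE OF WATCHING EVERY PAIR

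### 4.1. Preliminaries

We start from the $d\times k$ zero matrix and fill it one column after another. Let $R_\tau$ be the matrix after $\tau$ entries have been chosen. The *current column* is the one that contains the latest entry, or the first column if $\tau=0$. Let $m$ be the number of columns before it.

We identify a pair $u,v\in P$ with the row vector $x=u-v$, and write $\hat x=x/\|x\|$. Its state at time $\tau$ consists of three numbers:

- $w$, the sum of squares of the first $m$ coordinates of $\hat xR_\tau$;
- $a$, the next coordinate of $\hat xR_\tau$;
- $s$, the sum of $\hat x_i^2$ over the unfilled positions $i$ of the current column.

The error of the pair is

$$Y_\tau(x)=\|\hat xR_\tau\|^2-(m+1)=w+a^2-(m+1).$$

Thus $Y_0=-1$, and the final matrix is good if and only if $|Y_{dk}(x)|\le\epsilon k$ for all pairs.

For $0<h\le1/4$, and for $\xi$ Normal with mean $a$ and variance $s$, define

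$$\phi(a,s)=\mathbf E\,e^{h\xi^2}=\frac{1}{\sqrt{1-2hs}}\exp\left(\frac{ha^2}{1-2hs}\right),$$

$$\psi(a,s)=\mathbf E\left(1-h\xi^2+\tfrac12h^2\xi^4\right)=1-h(a^2+s)+\tfrac12h^2(a^4+6a^2s+3s^2).$$

Write $\phi_1=\phi(0,1)$ and $\psi_1=\psi(0,1)$. The following quantities are conditional versions of the two tail estimates in [1]:

$$U_h(x)=e^{h(w-k)}\,\phi(a,s)\,\phi_1^{\,k-m-1},\qquad V_h(x)=e^{-h(w-k)}\,\psi(a,s)\,\psi_1^{\,k-m-1}.$$

LEMMA 4.1. *The following hold for any number $k$ of columns.*

*(i) If the next entry is drawn from either distribution of Theorem 1.1, then neither $U_h$ nor $V_h$ increases in expectation.*

*(ii) $U_h\ge e^{hY_\tau}$ and $V_h\ge e^{-hY_\tau-hs}$.*

*(iii) At time $0$, both $U_h$ and $V_h$ are at most $e^{2h^2k}$.*

*(iv) Let $B\ge1$, and suppose $|Y_{\tau'}|\le B$ for all $\tau'<\tau$. Then at time $\tau$, each of $U_h,V_h$ is at most $e^{28hB}$ times its initial value.*

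**Proof.** For $y\ge0$ we have $\max\{e^{-y},1/2\}\le1-y+y^2/2\le e^y$. Together with Jensen's inequality, this gives

$$\phi(a,s)\ge e^{h(a^2+s)},\qquad \max\{e^{-h(a^2+s)},\,1/2\}\le\psi(a,s)\le\phi(a,s).\tag{1}$$

In particular $\phi_1\ge e^h$ and $\psi_1\ge e^{-h}$, and (ii) follows. Part (iii) follows from $\phi_1\le e^{h+2h^2}$ and $\psi_1\le e^{-h+3h^2/2}$.

For (i), opening a new column replaces $(m,w,a,0)$ by $(m+1,w+a^2,0,1)$. This leaves $U_h$ unchanged and, by (1), does not increase $V_h$. Choosing an entry $r$ then replaces $(a,s)$ by $(a+r\hat x_i,\,s-\hat x_i^2)$.

Both distributions are symmetric and their even moments are at most the Gaussian ones [1]. Hence $\mathbf E\,e^{zr}\le e^{z^2/2}$ and $\mathbf E\,r^4\le3$. The claim for $U_h$ now follows from the representation

$$\phi(a,s)=\mathbf E\exp\left(\sqrt{2h}\,a\xi_0+hs\xi_0^2\right),$$

where $\xi_0$ is standard Normal. For $V_h$, direct expansion shows that the expected change of $\psi$ is $\frac12h^2(\mathbf E\,r^4-3)\hat x_i^4\le0$.

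For (iv), we may assume $\tau\ge1$. The number $w-m$ is $0$ if $m=0$, and equals $Y_{md}$ otherwise. So $|w-m|\le B$. Let $a'$ be the partial sum in the current column before the latest entry. Either $a'=0$, or $w+a'^2-(m+1)=Y_{\tau-1}$. In both cases $a'^2\le2B+1$, and so $a^2\le2a'^2+6\le12B$. Therefore

$$\phi(a,s)\le\phi_1e^{24hB},\qquad \psi(a,s)\le\phi_1e^{24hB}\le\psi_1e^{27hB}.$$

Finally, $e^{hw}\le e^{hB}\phi_1^m$ and $e^{-hw}\le e^{hB}\psi_1^m$. □

To protect a pair we take $h_*=\epsilon/(2+2\epsilon)<1/4$ and use

$$\Phi(x)=e^{-h_*\epsilon k}\left(U_{h_*}(x)+V_{h_*}(x)\right).$$

At the end $s=0$, so by (ii), $\Phi(x)<1$ implies $|Y_{dk}(x)|<\epsilon k$. At time $0$ the two terms of $\Phi(x)$ are

$$\left((1+\epsilon)e^{-\epsilon}\right)^{k/2}\qquad\text{and}\qquad\left(\left(1-h_*+\tfrac32h_*^2\right)e^{h_*(1-\epsilon)}\right)^k.$$

The proof of Lemma 5.1 in [1] bounds each of these by $e^{-kI}$, where $I=\epsilon^2/4-\epsilon^3/6$. Thus, initially,

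$$\Phi(x)\le2e^{-kI},\qquad\text{where}\quad I\ge\epsilon^2/12\quad\text{and}\quad kI\ge(2+\beta)\log n.\tag{2}$$

For the three-valued distribution we also control the number $z_\tau$ of nonzero entries of $R_\tau$, using

$$Z=\exp\left(\frac4{\sqrt d}\left(z_\tau-\frac\tau3\right)+\frac{2(dk-\tau)}d-4k\right).$$

By Hoeffding's lemma, $Z$ does not increase in expectation. It starts at $e^{-2k}$. If it ends below $1$, then $z_{dk}<dk/3+k\sqrt d$. For the two-valued distribution we set $Z=0$.

A *potential* is a nonnegative linear combination of quantities $U_h$, $V_h$ and $Z$. To fill a matrix *greedily* is to choose each entry so as to minimize the potential. By (i), the potential then never increases.

Our potentials stay below $1$, so no candidate value exceeds $6$. Each term is an elementary function of a few integers with $O^*(1)$ bits. It can be initialized in time $O^*(d)$ and updated in time $O^*(1)$ per entry. We evaluate each potential to within $1/(16ndk)$, which takes time $O^*(1)$ per term. Over a whole run, rounding then adds at most $1/(8n)$ to the potential.

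### 4.2. Watching every pair

Part (a) below is the standard derandomization. Part (b) speeds it up when $d$ is large, although never below $n^2$.

LEMMA 4.2. *A matrix as in Theorem 1.2 can be found deterministically*

*(a) in time $O^*(dn^2)$;*

*(b) in time $O^*\big(dn^2\min\{n,d^{1/8}\}^{-0.19}\big)$, provided $n^{-\beta}\le1/8$.*

**Proof.** For (a), fill $R$ greedily with the potential $Z+\sum_x\Phi(x)$, where the sum is over all unordered pairs. By (2), its initial value is at most $e^{-2k}+1-1/n\le1-1/(2n)$. So it ends below $1$.

For (b), we may assume that $d\ge(Ck)^{40}$ for a large constant $C$, since otherwise $d=O^*(1)$ and (a) suffices. We use the same potential, which now starts below $1/4$. Put $\ell=\min\{n,\lfloor d^{1/8}\rfloor\}$, and cut each column into $\lceil d/\ell\rceil$ batches of at most $\ell$ consecutive entries. A pair is *heavy* in a batch if the sum of $\hat x_i^2$ over the batch exceeds $\ell^2/d$. Otherwise it is *light*.

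Suppose the potential is below $1$ at the start of a batch. Then $a^2\le2k$ for every pair, by Lemma 4.1(ii). For a light pair, the value of $\Phi(x)$ at the end of the batch is a function $F_x(\delta)$ of the change $\delta$ in $a$. By Cauchy–Schwarz,

$$|\delta|\le\sqrt{3\ell^3/d}\le k^{-1/2}.$$

Whenever $|\delta|,|\delta'|\le k^{-1/2}$, we have $|F_x'''(\delta')|=O(k^{3/2})F_x(\delta)$. For the term involving $\phi$, this holds because $\log\phi$ is a constant plus at most $\frac12$ times $a^2$. For the term involving $\psi$, it holds because $\psi\ge1/2$ and $\partial_a^3\psi=12h_*^2a$. So the quadratic Taylor polynomial $T_x$ of $F_x$ at $0$ satisfies

$$|T_x(\delta)-F_x(\delta)|\le\zeta F_x(\delta),\qquad \zeta=O\left((k\ell^3/d)^{3/2}\right),$$

for every possible outcome of the batch.

During the batch, we replace the light terms of the potential by the conditional expectation of $\sum_{x\text{ light}}T_x(\delta_x)$, and choose the entries greedily. Apart from rounding, the true potential grows by a factor of at most $(1+\zeta)/(1-\zeta)$ per batch. Over all batches this factor is

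$$\exp\big(O(\zeta dk/\ell)\big)\le\exp\big(O(k^{5/2}d^{-1/16})\big)\le2 .$$

By induction, the potential is below $1$ at the end of every batch.

It remains to bound the time. Let $X$ consist of the at most $\ell$ columns of $A$ that correspond to the batch, and let $r$ be the vector of entries to be chosen. The product $XX^T$ identifies the heavy pairs and updates all the values $s$.

The sum of the $T_x$ is a quadratic polynomial in $r$. Its constant and linear parts take time $O^*(n^2)$ to compute. Its quadratic part is $r^TX^T\mathcal LXr$, where $\mathcal L$ is the weighted Laplacian that gives the light pair $x$ weight $F_x''(0)/(2\|x\|^2)$. It suffices to keep $O^*(1)$ bits of each coefficient.

Strassen's algorithm [22] multiplies $\ell\times\ell$ matrices in $O(\ell^{2.81})$ operations. Applied blockwise, it computes $XX^T$ and $X^T\mathcal LX$ in time $O^*(n^2\ell^{0.81})$. The conditional expectations take time $O^*(\ell^2)$ per batch, and $Xr$ then updates all the values $a$ in time $O^*(n^2)$. Each pair is heavy in at most $d/\ell^2$ batches per column, so the heavy terms cost $O^*(n^2d/\ell)$ in all. The total is $O^*(dn^2\ell^{-0.19})$. □

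## 5. WATCHING FEW PAIRS

We first fix the parameters. We may assume $\beta\le1$, since replacing $\beta$ by $\min\{\beta,1\}$ does not change $\sigma$. Let $c_1\le10^{-7}$ be a small absolute constant, put $c=c_1/8000$, and set

$$\gamma=c_1\min\{\beta^2,\,1/\log\kappa\}.$$

If $\gamma\log n<2$, then $n^\sigma\le\kappa\le2k$, and Theorem 1.2 follows from Lemma 4.2(a). So we assume $\gamma\log n\ge2$. In particular $n$ is large and $n^{-\beta/2}\le1/8$.

Let $t$ be the largest even integer not exceeding $\gamma\log n$, so that $t\ge\frac12\gamma\log n$. Put

$$\eta=\frac{\beta\epsilon}{1024},\qquad\omega=\sqrt{\frac tk},\qquad\Gamma=\left\lfloor(\eta/\omega)^{1/4}\right\rfloor,\qquad W=\Gamma^{t/2}.$$

Here $\eta k$ is the threshold for the watch list, and $W$ measures the saving in time. We have $\eta/\omega\ge2^{-10}\sqrt{\epsilon^2\kappa/c_1}$, and

$$t\log(11k/t)\le\gamma\log(11\kappa/\gamma)\log n\le c_1\big(1+\log(11/c_1)\big)\log n .$$

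So, for $c_1$ small enough and $c_2=10^{-8}$,

$$\Gamma\ge400(\epsilon^2\kappa)^{1/8},\qquad\Gamma^{2t}\le\omega^{-t}\le(11k/t)^t\le n^{c_2}.\tag{3}$$

Since $\eta\ge\omega$, we also have $\omega\le1/4$ and $\eta k\ge1$.

Next we fix the expander. For every $q$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $q^2$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [13, Section 8]. Take $q=\lceil\sqrt n\,\rceil$. Let $G$ be the least power of this graph whose normalized nontrivial eigenvalues are at most $n^{-1/40}$ in absolute value. Its degree is at most $8\sqrt n$, so it has $O(n^{3/2})$ edges.

Label the vertices of $G$ with points of $P$, using every point at least once. We write $\mathbf E_G$ for the average over directed edges. An edge whose endpoints have the same label contributes $0$.

The following two lemmas are proved in Section 6. The first says that controlling the edges of $G$ controls almost all pairs.

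LEMMA 5.1. *Consider a partly or completely filled matrix with $k'$ columns. Let $t'\ge2$ be even, and suppose that $h=\sqrt{t'/k'}$ satisfies $h\le1/4$ and $h^{t'}\ge n^{-1/40}$. Suppose also that*

$$\mathbf E_G\,(U_h+V_h)\le He^{2t'}$$

*for some $H\ge1$. Then, for $0<\theta\le1$, the number of pairs with $|Y(x)|\ge\theta k'$ is*

$$O^*\left(Hn^2(100h/\theta)^{t'}\right).$$

The second says that a low-dimensional disagreement can be found quickly if even milder disagreements are rare.

LEMMA 5.2. *Let $1\le b\le(\log n)/20$. Suppose we are given vectors $y_u\in\mathbb Z^b$ and $z_u\in\mathbb Z^{2k}$ for $u\in P$, and rationals $\alpha_1,\dots,\alpha_{2k}$, all with $O^*(1)$ bits. Put*

$$Q(u,v)=\sum_{i=1}^{2k}\alpha_i(z_{ui}-z_{vi})^2 .$$

*Let $M$ be the number of pairs with $|Q(u,v)|\ge\|y_u-y_v\|^2/\Gamma$. Then the pairs with $|Q(u,v)|\ge\|y_u-y_v\|^2$ can be listed deterministically in time*

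$$O^*\left(n^2/W+\Gamma^tM\right).$$

**Proof of Theorem 1.2.** We give an algorithm that runs in time $O^*(d^5n^2/W)$, and then combine it with Lemma 4.2(b).

*Step 1: two reference matrices.* Let $d'$ be the power of two with $d\le d'<2d$. For $1\le j\le d'$, let $D_j$ be the $d\times d$ diagonal matrix formed from the first $d$ entries of row $j$ of the Sylvester–Hadamard matrix of order $d'$.

Let $t_0$ be the largest even integer not exceeding $10^{-7}\log n$, and put $b=400^2t_0$. Then

$$t_0\ge2,\qquad b\le(\log n)/20,\qquad400^{-t_0}\ge n^{-1/40},\qquad2^{-t_0}\le n^{-c_2}.\tag{4}$$

For sign matrices $S$ of size $d\times k$ and $N$ of size $d\times b$, define

$$p_j(x)=\frac{\|xD_jS\|^2}k,\qquad\nu_j(x)=\frac{\|xD_jN\|^2}b .$$

The columns of a Hadamard matrix are orthogonal. Hence, for *every* choice of $S$, $N$ and $x$,

$$\frac1{d'}\sum_jp_j(x)=\frac1{d'}\sum_j\nu_j(x)=\|x\|^2.\tag{5}$$

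This is the Parseval identity that also underlies the randomized Hadamard transform of [2].

We fill $S$ greedily with the potential

$$\frac1{4e^{2t}d'}\sum_j\mathbf E_G\big(U_\omega(xD_j)+V_\omega(xD_j)\big).$$

By Lemma 4.1(iii) it starts at no more than $1/2$, so it ends below $1$. Thus Lemma 5.1 applies to each of the pointsets $PD_j$, with $H=8d$. We fill $N$ in the same way, with $(b,t_0,1/400)$ in place of $(k,t,\omega)$. Both runs take time $O^*(d^2n^{3/2})$.

Put $\theta=\eta/(4\Gamma)$. Since $\eta/\omega\ge\Gamma^4$ and $\Gamma\ge400$,

$$(100\omega/\theta)^t\le(400/\Gamma^3)^t\le\Gamma^{-2t}.\tag{6}$$

For $N$, the corresponding factor at threshold $1/2$ is $2^{-t_0}$, which is at most $\Gamma^{-2t}$ by (3) and (4). So, for each $j$, all but $O^*(dn^2\Gamma^{-2t})$ pairs satisfy

$$\big|p_j(x)-\|x\|^2\big|<\theta\|x\|^2\qquad\text{and}\qquad\nu_j(x)>\|x\|^2/2.\tag{7}$$

*Step 2: filling $R$.* We maintain a watch list, initially empty, and fill $R$ greedily with the potential

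$$\Psi=Z+\frac{\mathbf E_G(U_\omega+V_\omega)}{8e^{2t}}+\sum_{x\text{ watched}}\Phi(x).$$

After choosing entry number $\tau$, we consider the quadratic forms

$$Q_j(x)=\frac{\|xR_\tau\|^2}k-\frac{m+1}k\,p_j(x).$$

For every $i,j\le d'$ we list the pairs with

$$|Q_j(x)|\ge\eta\,\nu_i(x),\tag{8}$$

and add them to the watch list if they are not already on it. No pair is ever removed.

The listing is done by Lemma 5.2, with $y_u=uD_iN$, $z_u=(uR_\tau,\,uD_jS)$ and $Q=(b/\eta)Q_j$. In the three-valued case we divide $uR_\tau$ by $\sqrt3$ and multiply the corresponding coefficients by $3$.

*Step 3: correctness.* By (5), the average of $Q_j(x)$ over $j$ is $\|x\|^2Y_\tau(x)/k$. So if $|Y_\tau(x)|>\eta k$, then some $j$ has $|Q_j(x)|>\eta\|x\|^2$. Also by (5), some $i$ has $\nu_i(x)\le\|x\|^2$. For these $i$ and $j$ the pair satisfies (8). Hence a pair is watched as soon as its error exceeds $\eta k$ in absolute value.

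It follows that a pair that joins the list at time $\tau$ had $|Y_{\tau'}|\le\eta k$ for all $\tau'<\tau$. Now

$$28h_*\eta\le14\epsilon\eta\le\beta\epsilon^2/72\le\beta I/6 .$$

So Lemma 4.1(iv) and (2) show that, when the pair joins,

$$\Phi(x)\le2e^{-kI(1-\beta/6)}\le2n^{-(2+\beta)(1-\beta/6)}\le2n^{-2-\beta/2}.$$

Each pair joins at most once, so the arrivals add at most $n^{-\beta/2}\le1/8$ to $\Psi$ in total. Initially $\Psi\le e^{-2k}+1/4$, and the greedy choices add only rounding errors. Therefore $\Psi<1$ at all times.

At the end, every watched pair has $\Phi(x)<1$, and every unwatched pair has $|Y_{dk}(x)|\le\eta k\le\epsilon k$. So $R$ is good. Since $Z<1$, the bound on the number of nonzero entries holds as well.

*Step 4: running time.* Since $\Psi<1$, Lemma 5.1 applies to every $R_\tau$ with $H=8$. By (6), at each time only $O^*(n^2\Gamma^{-2t})$ pairs have $|Y_\tau(x)|\ge\theta k$.

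Fix $i$ and $j$. If a pair has $|Y_\tau(x)|<\theta k$ and satisfies (7) for both $i$ and $j$, then

$$|Q_j(x)|<2\theta\|x\|^2=\frac{\eta\|x\|^2}{2\Gamma}<\frac{\eta\,\nu_i(x)}\Gamma .$$

So $M=O^*(dn^2\Gamma^{-2t})$ in every call to Lemma 5.2. Each call therefore takes time $O^*(dn^2/W)$ and returns at most $M$ pairs.

There are $O^*(d^3)$ calls. Hence $O^*(d^4n^2/W)$ pairs are ever watched, and each costs time $O^*(d)$. Step 1, the edges of $G$, and the preparation of the vectors $y_u,z_u$ cost $O^*(d^4n^{3/2})$ in all. Since $W\le n^{c_2}$, the total is $O^*(d^5n^2/W)$.

If $d\le W^{1/5}$, this is $O^*(dn^2W^{-1/5})$. If $d>W^{1/5}$, then $\min\{n,d^{1/8}\}\ge W^{1/40}$, and Lemma 4.2(b) takes time $O^*(dn^2W^{-1/250})$. Finally, by (3),

$$W^{1/250}\ge(\epsilon^2\kappa)^{t/4000}\ge n^{\gamma\log(\epsilon^2\kappa)/8000}=n^\sigma .$$

□

## 6. COUNTING AND LISTING

We derive Lemma 5.1 from a statement about arbitrary quadratic forms. Its bound depends on $d$ only through a logarithm.

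LEMMA 6.1. *Let $q$ be a positive semidefinite quadratic form on $\mathbb{R}^d$, and write $\mathrm{err}(x)=\big|q(x)/\|x\|^2-1\big|$. For even $t'\ge2$ and $0<\theta\le1$, the number of pairs with $\mathrm{err}(x)\ge\theta$ is at most*

$$O(L+\log d)\cdot n^2\left(\frac{30}\theta\right)^{t'}\left(\mathbf E_G\,\mathrm{err}^{t'}+n^{-1/40}\right).$$

**Proof.** The squared distances are positive integers, and they fall into $O(L+\log d)$ ranges $[\Delta,2\Delta)$. Fix one range. For vertices of $G$ with labels $u,v$, put $x=u-v$ and

$$K(u,v)=\left(e^{-q(x)/\Delta}-e^{-\|x\|^2/\Delta}\right)^{t'}\ \ge0 .$$

By the binomial theorem, $K$ is a linear combination of the matrices

$$K_i(u,v)=\exp\left(-\frac{i\,q(x)+(t'-i)\|x\|^2}\Delta\right),\qquad0\le i\le t',$$

with coefficients whose absolute values add up to $2^{t'}$. Each $K_i$ is the characteristic function of a centered Gaussian vector, evaluated at $u-v$. So it is positive semidefinite with unit diagonal.

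Let $G$ have $n'\le4n$ vertices and normalized adjacency matrix $\mathcal A$, and let $J$ be the all-ones matrix. The average of $K_i$ over the edges and its average over all ordered pairs of vertices differ by

$$\frac1{n'}\left|\operatorname{tr}\big((\mathcal A-J/n')K_i\big)\right|\le\|\mathcal A-J/n'\|\,\frac{\operatorname{tr}K_i}{n'}\le n^{-1/40}.$$

Hence the average of $K$ over all ordered pairs is at most

$$\mathbf E_GK+2^{t'}n^{-1/40}.\tag{9}$$

Note that $K$ vanishes when the labels coincide, in agreement with our convention for $\mathbf E_G$.

For $x\ne0$, write $y=\|x\|^2/\Delta$ and $z=q(x)/\|x\|^2$, so that $K=(e^{-zy}-e^{-y})^{t'}$. We claim that

$$|e^{-zy}-e^{-y}|\le2|z-1| .$$

If $|z-1|\ge1/2$, this holds because the left side is at most $1$. Otherwise the mean value theorem bounds the left side by $|z-1|\,ye^{-y/2}\le|z-1|$. Therefore $\mathbf E_GK\le2^{t'}\mathbf E_G\,\mathrm{err}^{t'}$.

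On the other hand, if $1\le y<2$ and $|z-1|\ge\theta$, then

$$|e^{-zy}-e^{-y}|\ge e^{-2}(1-e^{-\theta})\ge\theta/15 .$$

We apply Markov's inequality to (9) and sum over the ranges. □

**Proof of Lemma 5.1.** Let $F$ be the matrix in question, and take

$$q(x)=\frac{\|xF\|^2}{k'}+\left(1-\frac{m+1}{k'}\right)\|x\|^2 .$$

This form is positive semidefinite, and $\mathrm{err}(x)=|Y(x)|/k'$. Lemma 4.1(ii) gives $e^{h|Y|}\le2(U_h+V_h)$. We also have $z^{t'}\le(t'/e)^{t'}e^z$ for $z\ge0$, and $t'=h^2k'$. Taking $z=h|Y|$, we get

$$\mathbf E_G\,\mathrm{err}^{t'}\le(h/e)^{t'}\,\mathbf E_G\,e^{h|Y|}\le2H(eh)^{t'} .$$

Since $n^{-1/40}\le h^{t'}$ and $30e<100$, the claim follows from Lemma 6.1. □

For the last proof we need Coppersmith's rectangular matrix multiplication [9], in the form given by Williams [24]. It states that $0/1$ matrices of sizes $T\times T^{0.1}$ and $T^{0.1}\times T$ can be multiplied over the integers, deterministically, in time $T^2(\log T)^{O(1)}$. By splitting entries into signs and binary digits, the same holds for integer matrices, with an extra factor polynomial in the bit length.

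**Proof of Lemma 5.2.** We find the pairs with $y_u=y_v$ by sorting. There are at most $M$ of them, and we output them all. Every other pair has $\Delta\le\|y_u-y_v\|<2\Delta$ for one of $O^*(1)$ powers of two $\Delta$. We treat each $\Delta$ separately.

Let $\ell$ be the power of two with $\Delta/(8\sqrt b)<\ell\le\Delta/(4\sqrt b)$. Round every $y_u$ down to the grid $\ell\mathbb Z^b$. This partitions $P$ into cells, and it changes each difference $y_u-y_v$ by a vector of length at most $\Delta/4$.

A *block* is an ordered pair $(P_1,P_2)$ of nonempty cells whose grid points are within distance $3\Delta$. Every pair of points at the current scale lies in a block. Every pair of points in a block satisfies

$$\|y_u-y_v\|\le4\Delta.\tag{10}$$

In units of $\ell$, the offset between the two cells of a block is an integer vector of Euclidean length at most $24\sqrt b$. Its $\ell_1$ norm is therefore at most $24b$. The number of such vectors is at most

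$$2^b\binom{25b}b\le e^{5b}\le n^{1/4}.$$

So we can enumerate the blocks in time $O^*(n^{5/4})$, and

$$\sum_{\text{blocks}}(|P_1|+|P_2|)\le2n^{5/4},\qquad\sum_{\text{blocks}}|P_1||P_2|\le n^2.\tag{11}$$

If a block has a cell with fewer than $\sqrt n$ points, we test all of its pairs directly. By (11), this takes time $O^*(n^{7/4})$ in total.

For the remaining blocks, put $g=\lfloor(\Gamma/16)^{t/2}\rfloor$. By (3), we have $W/4\le g^2\le\Gamma^t$ and $g\le n^{1/4}$. Divide each cell $P_i$ into $\lceil|P_i|/g\rceil$ groups of at most $g$ points. For every group $P_1'\subseteq P_1$ and every group $P_2'\subseteq P_2$ we compute

$$\sum_{u\in P_1'}\sum_{v\in P_2'}Q(u,v)^t.\tag{12}$$

To do this quickly, expand the squares in $Q$. This writes $Q(u,v)$ as the inner product of a vector depending on $u$ and a vector depending on $v$, each with $2k+2$ coordinates. By the multinomial theorem, $Q(u,v)^t$ is such an inner product with

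$$\binom{2k+1+t}t\le(11k/t)^t\le n^{1/40}$$

coordinates. After clearing denominators, these coordinates are integers with $O^*(1)$ bits.

We add up the vectors within each group. By (11), this takes time $O^*(n^{5/4+1/40})$ over all blocks. The sums (12) for one block are now the entries of a single matrix product. Its outer dimensions are at least $n^{1/4}$, and its inner dimension is at most $n^{1/40}$. We cut the product into tiles of side $T=\lceil n^{1/4}\rceil$ and apply Coppersmith's algorithm to each tile. This takes time $O^*(|P_1||P_2|/g^2)$ per block, and so $O^*(n^2/W)$ in total.

Finally, whenever (12) is at least $\Delta^{2t}$, we test all pairs in $P_1'\times P_2'$ directly. A pair that must be listed at this scale has $|Q(u,v)|\ge\Delta^2$. Since $t$ is even, all terms of (12) are nonnegative, so this pair is tested.

Conversely, if (12) is at least $\Delta^{2t}$, then one of its at most $g^2$ terms is at least $\Delta^{2t}/g^2$. The corresponding points are distinct, and by (10) they satisfy

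$$|Q(u,v)|\ge\frac{16\Delta^2}\Gamma\ge\frac{\|y_u-y_v\|^2}\Gamma .$$

Each ordered pair of points belongs to at most one of the sums (12). So at most $2M$ of the sums trigger a direct test, at a total cost of $O^*(g^2M)=O^*(\Gamma^tM)$. Since $n^{7/4}\le n^2/W$, the lemma follows. □
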